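# The Outbreak Probability Determines the Approximability of Causal Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

The $1-1/e$ barrier for influence maximization comes from networks in which cascades never fail. We determine what is achievable when they can fail, both for expected spread and for steady-state welfare with saturating exposure benefits. Let $\zeta$ bound the probability that a single seed starts a large cascade, adjusted for the saturation rate $\lambda$ of the responses. On every directed independent cascade network, we approach the ratio $(1-e^{-\zeta})/\zeta$ by an algorithm that is fixed-parameter tractable in the seed budget and the cutoff that defines "large." For out-degree at most $\Delta$ and edge probabilities at most $p$, the parameter solves $1-\zeta=e^{-\lambda}(1-p\zeta)^\Delta$, and the ratio is optimal under Gap-ETH. In particular, classical influence maximization on this class has a parameterized approximation scheme exactly when $\Delta p\le1$. Under weak propagation, with candidate seeds that have no incoming edges, one concave program approaches the same constant in polynomial time for every budget.

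## 1 Introduction

A seeding intervention is judged by the outcomes it produces once its cascade has stopped. Cao et al. (2026) model these outcomes through exposure responses and bound the error of estimating the resulting welfare. Their guarantee for the selected seeds assumes an optimizer with some approximation ratio. Which ratios are attainable is left open. For beneficial concave responses, greedy selection gives $1-1/e$, and this is optimal over all networks (Kempe et al., 2003; Feige, 1998). The hard networks, however, transmit with certainty, whereas Cao et al. study weak propagation.

Consider a campaign in which each adopter has many contacts and recruits at most $1.1$ of them on average. About $82\%$ of single-seed cascades, or more, then die out early. If these failures were independent coin flips attached to the seeds, they would make overlap between seeds less costly and the problem easier. But seeds share contacts and lie on one another's transmission paths. Moreover, the cascades that die early may carry most of the welfare.

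We show that early failure can still be exploited in full. In the example, the optimal parameterized ratio is about $0.917$. The reason is that only a bounded number of nodes can have a noticeable probabilistic influence on what a given seed achieves. Our algorithm collects these nodes and treats the first steps of a cascade elsewhere as independent noise.

We prove three results.

1. An approximation guarantee for every network in terms of its outbreak probability (Theorem 4.1). It needs no assumption on degrees, edge probabilities, or the sizes of individual benefits.
2. A matching lower bound for each out-degree, edge probability, and saturation rate (Theorem 4.2). The two results place a computational phase transition at the epidemic threshold and give the exact ratio beyond it (Corollary 4.3).
3. A polynomial-time algorithm that approaches the same constant under weak propagation, when candidates cannot be activated by the cascade (Theorem 4.4).

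## 2 Related Work

**Influence maximization.** Recent algorithms attain the ratio of Kempe et al. (2003) in nearly linear time (Seddighin, 2026; Zhang, 2026). Khanna and Lucier (2014) improve it by a small constant on undirected networks, and the problem remains APX-hard on acyclic networks (Liu and Tao, 2026). To our knowledge, no optimal ratio was known as a function of propagation strength. Chen and Mossel (2024) prove a bounded-budget phase transition for influence maximization in Ising models. Their hardness comes from estimating marginals. Here welfare is easy to estimate on both sides of the threshold.

**Concave and parameterized coverage.** The closest result is that of Barman et al. (2021). They determine the optimal ratio for concave coverage, which is our exposure objective without propagation. For the response $1-(1-q)^k$, their ratio is $(1-e^{-q})/q$. We show that on a cascade network the outbreak probability takes the place of $q$. Parameterized approximation schemes are known for coverage with bounded VC dimension or bounded frequencies (Badanidiyuru et al., 2012; Skowron, 2017). Neither quantity is bounded in our networks.

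**Techniques.** Lemma B.1 adapts the decision-tree argument of O'Donnell and Servedio (2007). Lemma B.2 uses the hybrid argument of O'Donnell et al. (2005). We also use the iteration of Frank and Wolfe (1956) and, in Theorem 4.4, the concave Poisson relaxation of Dughmi et al. (2011).

## 3 Problem Formulation

### 3.1 Propagation and welfare

Let $G=(V,E)$ be a directed graph on $n$ nodes. Each edge $(u,v)$ is live independently with probability $p_{uv}$. A seed set $S$ activates the set $A(S)$ of nodes reachable from $S$ along live edges, including $S$ itself. Individual $i$ has a source set $N_i\subseteq V\setminus\{i\}$ and, in state $z\in\{0,1\}^n$, the exposure $K_i(z)=\sum_{j\in N_i}z_j$.

**Assumption 3.1 (Benefits with saturation rate at most $\lambda$).** The potential outcomes are
$$
Y_i(z)=\alpha_i z_i+f_i(K_i(z)),\qquad f_i(k)=\sum_r b_{ir}\bigl(1-e^{-s_{ir}k}\bigr),
$$
where the sums are finite, $\alpha_i,b_{ir}\ge0$, and $0<s_{ir}\le\lambda$. The case $\lambda=0$ means $f_i\equiv0$.

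These responses are mixtures of the exponential benefit curves in Cao et al. (2026). For a budget $K\le n$, define
$$
F(S)=\mathbb E\sum_iY_i(\mathbf 1_{A(S)}),\qquad \mathrm{OPT}=\max_{|S|\le K}F(S).
$$
Expected spread is the case $\lambda=0$, $\alpha_i=1$. The network and the responses are given, and $M$ denotes the input size.

Some restriction on the responses is necessary. The concave response $\min\{k,1\}$ encodes maximum coverage without any propagation. Adverse responses rule out every positive ratio (Appendix B.7).

### 3.2 Outbreak probability

For a cutoff $L\ge1$, let
$$
\zeta_L(\lambda)=1-\min_{u\in V}\mathbb E\Bigl[e^{-\lambda|A(u)|}\,\mathbf 1\{|A(u)|\le L\}\Bigr].
$$
At $\lambda=0$, this is the largest probability that one seed activates more than $L$ nodes. Our ratios are values of
$$
\rho(x)=\frac{1-e^{-x}}{x}=\int_0^1e^{-xt}\,dt .
$$
This function is decreasing, convex, and $\tfrac12$-Lipschitz on $[0,\infty)$, with $\rho(0)=1$ and $\rho(1)=1-1/e$.

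**Example: bounded out-degree.** Fix $\Delta\ge2$ and $0<p<1$. Let $\mathcal G(\Delta,p,\lambda)$ consist of the instances satisfying Assumption 3.1 with out-degrees at most $\Delta$ and edge probabilities at most $p$. In-degrees and source sets are unrestricted.

Let $Z$ be the total progeny of a branching process with $\mathrm{Binomial}(\Delta,p)$ offspring, and put
$$
\zeta(\Delta,p,\lambda)=1-\mathbb E\bigl[e^{-\lambda Z}\mathbf 1\{Z<\infty\}\bigr].
$$
This is the largest solution in $[0,1]$ of
$$
1-\zeta=e^{-\lambda}(1-p\zeta)^\Delta. \tag{1}
$$
It vanishes exactly when $\lambda=0$ and $\Delta p\le1$. We use standard facts about branching processes from Athreya and Ney (1972).

## 4 Framework and theoretical analysis

We state the general guarantee and its algorithm, then the lower bound, and finally the weak-propagation result. Proofs are in Appendix B.

### 4.1 Approximation on every network

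**Theorem 4.1 (Outbreak-dependent approximation).** Under Assumption 3.1, given $K$, $L$, and $\delta\in(0,1)$, a randomized algorithm returns a set $\widehat S$ of at most $K$ seeds such that, with probability at least $2/3$,
$$
F(\widehat S)\ge\bigl(\rho(\zeta_L(\lambda))-\delta\bigr)\,\mathrm{OPT}.
$$
Its running time is $\exp\exp\bigl((KL/\delta)^{O(1)}\bigr)\cdot M^{O(1)}$, where the implied constants are absolute.

**Coverage representation.** Put $\gamma=\delta/10$. Write $\alpha_iz_i=b(1-e^{-sz_i})$ with $s=\gamma/L$ and $b=\alpha_i/(1-e^{-s})$. Welfare is then a sum of terms
$$
F(S)=\sum_c b_c\,\mathbb E\bigl[1-e^{-s_c|A(S)\cap N_c|}\bigr].
$$
All rates $s_c$ are at most $\lambda+\gamma/L$, and
$$
\bar\zeta:=\zeta_L(\lambda+\gamma/L)\le\zeta_L(\lambda)+\gamma. \tag{2}
$$

For term $c$, *mark* each node of $N_c$ independently with probability $1-e^{-s_c}$. The *block* $\omega_w$ of node $w$ consists of its mark bit and the bits of its outgoing edges. Let $\mathbb P_c$ be the product law of the blocks, and let $\mu=\sum_cb_c\mathbb P_c$ on the disjoint union of these probability spaces.

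Let $I_S(\omega)$ indicate that $S$ reaches a marked node. Then
$$
F(S)=\int I_S\,d\mu .
$$
Norms and inner products refer to $\mu$. The *influence* of $w$ on $v$ is
$$
\mathrm{Inf}_w(v)=\sum_cb_c\,\mathbb P_c(\text{resampling }\omega_w\text{ changes }I_v).
$$
We rescale outcomes so that $\tfrac12\le\max_vF(v)\le1$, ignoring the trivial case $F\equiv0$.

**Tests.** Let
$$
\ell(t,x)=\log\frac1{1-t}+\frac{x-t}{1-t},\qquad
g(y)=\begin{cases}1-e^{-y},&y\ge0,\\ y,&y<0.\end{cases}
$$
Thus $\ell(t,\cdot)$ is the tangent to the convex function $-\log(1-x)$ at $t$. The function $g$ is increasing and concave, and both $g$ and $g'$ are $1$-Lipschitz.

Set $m=\lceil36K^4L/\gamma^6\rceil$. Given $P\subseteq V$, choose an integer $0\le r<m$. For each $i\le K$, choose sets $T_{i1},\dots,T_{im}\subseteq P$ of size at most $L$ and nodes $v_{i1},\dots,v_{ir}\in P$. Define
$$
t_i=\min\Bigl\{1-\gamma,\ \frac1m\sum_{k\le m}I_{T_{ik}}\Bigr\},\qquad
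x_i=\frac1r\sum_{k\le r}I_{v_{ik}},\qquad
\Psi_i=\frac{g'\bigl(\sum_j\ell(t_j,x_j)\bigr)}{1-t_i}, \tag{3}
$$
with $x_i=0$ when $r=0$. The functions $\Psi_i$ arising from all these choices are the *tests over $P$*. They take values in $[0,1/\gamma]$.

**Algorithm 1 (Shortlist and search).** Start with $P_0=\varnothing$. For $j=1,\dots,J$, where $J=KLm(m+1)$, obtain $P_j$ from $P_{j-1}$ by adding:

- **(a)** for each test $\Psi$ over $P_{j-1}$, a node maximizing $\langle I_v,\Psi\rangle$ to within $1/m$;
- **(b)** every node $w$ with $\mathrm{Inf}_w(v)\ge1/(m|P_{j-1}|)$ for some $v\in P_{j-1}$. Nodes with at least half this influence may also be added.

Return a subset of $P_J$ of size at most $K$ whose welfare is within $\gamma$ of the best such subset.

Rule (b) collects the nodes whose randomness matters to the current shortlist. The analysis resamples the first steps of each optimal seed's cascade outside these nodes. That seed's conditional success probability then has two parts. The first passes through the shortlist, and the tests preserve it by using it as the tangent point $t_i$. The second is at most $\bar\zeta$, and it alone suffers a rounding loss.

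### 4.2 The matching lower bound

**Theorem 4.2 (Hardness).** Fix $\Delta,p,\lambda$ with $\zeta=\zeta(\Delta,p,\lambda)>0$, and fix $\delta>0$. No randomized algorithm attains the ratio $\rho(\zeta)+\delta$ on $\mathcal G(\Delta,p,\lambda)$

1. in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$; or
2. in time $\Gamma(K)M^{o(K)}$ for any function $\Gamma$, unless randomized Gap-ETH fails.

The hard networks are acyclic, and all their edges have probability $p$. For $\lambda=0$, the objective is unweighted spread.

**Corollary 4.3 (Exact threshold).** Under randomized Gap-ETH, the supremum of the ratios attainable on $\mathcal G(\Delta,p,\lambda)$ in time $\Gamma(K)M^{O(1)}$ is exactly $\rho(\zeta(\Delta,p,\lambda))$. In particular, expected spread on this class has a parameterized approximation scheme if and only if $\Delta p\le1$.

As $\Delta\to\infty$ with reproduction number $R=\Delta p$ fixed, equation (1) becomes the final-size equation
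$$
\zeta=1-e^{-\lambda-R\zeta}. \tag{4}
$$
The table gives the limiting ratios. The greedy guarantee is $0.632$.

| $R$ | 0 | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|---|
| $\lambda=0$ | 1 | 1 | 1 | 0.758 | 0.689 | 0.648 |
| $\lambda=0.1$ | 0.954 | 0.920 | 0.831 | 0.730 | 0.680 | 0.646 |

### 4.3 Weak propagation

Suppose seeds must be chosen from a set $U$ of nodes with no incoming edges, such as publishers or outreach sites. If all edges are weak, no shortlist is needed.

**Theorem 4.4 (Polynomial time for every budget).** Suppose Assumption 3.1 holds, no edge enters $U$, and all $p_{uv}\le\varepsilon$. Given $L\le n$ and $\delta\in(0,1)$, a randomized algorithm running in time $(M/\delta)^{O(1)}$ returns $\widehat S\subseteq U$ with $|\widehat S|\le K$ and
$$
\mathbb E F(\widehat S)\ge\Bigl(\rho(\zeta_L(\lambda))-L^{3/2}\sqrt\varepsilon\Bigr)\max_{S\subseteq U,\,|S|\le K}F(S)-\delta F(V).
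$$

If $\sum_vp_{uv}\le R$ for every $u$, offspring counts are dominated by $\mathrm{Poisson}(R/(1-\varepsilon))$. Taking $L=\min\{n,\lceil\varepsilon^{-1/4}\rceil\}$ and letting $\varepsilon\to0$ gives the ratio $\rho(\zeta)-o(1)$, where $\zeta$ is the largest root of (4). The error is uniform over networks and budgets. The constant is optimal here too, because the proof of Theorem 4.2 also applies when only nodes without incoming edges may be seeded.

## 5 Conclusion

For beneficial saturating responses, propagation strength and saturation affect the optimal parameterized ratio through one number, the outbreak probability. The guarantees concern exact steady-state welfare. If the algorithm is run on a fitted model that satisfies Assumption 3.1 and has uniform welfare error $\eta$, the transfer argument of Cao et al. (2026) adds a loss of at most $2\eta$.

## Appendix A. Limitations

Algorithm 1 is doubly exponential in its parameters and is not practical. A superpolynomial dependence on $K$ is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Appendix B.7). We do not determine the optimal polynomial-time ratio when every node may be seeded. Optimality is a worst-case statement over $\mathcal G(\Delta,p,\lambda)$ and need not hold for a particular response curve or a narrower class of networks. Concave responses that are not mixtures of exponentials are outside the analysis.

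## Appendix B. Proofs

### B.1 Few nodes are influential

**Lemma B.1.** For every node $v$,
$$
\sum_w\frac{\mathrm{Inf}_w(v)^2}{F(w)}\le4F(v),
$$
with the convention $0/0=0$. No normalization of $F$ is required.

*Proof.* Fix a term $c$ and explore backward. First read all marks, and let $C$ be the set of marked nodes. While there is an unread edge from some $w\notin C$ into $C$, read the first such edge, and add $w$ to $C$ if it is live. At termination, $C=\{w:I_w=1\}$.

For a bit $\beta$ with mean $p_\beta$, put
$$
X_\beta=\mathbf 1\{\beta\text{ is read}\}(\omega_\beta-p_\beta).
$$
Each bit is selected before its value is seen. Conditioning on the history before the later of two bits is read shows that the $X_\beta$ are orthogonal.

Let $\Xi_w$ be the sum of $X_\beta$ over the block of $w$. The number of bits in that block that are read and equal to one is exactly $I_w$. Hence
$$
\mathbb E\,\Xi_w^2\le\sum_{\beta\in w}p_\beta\,\mathbb P(\beta\text{ is read})=\mathbb E I_w .
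$$

A bit that is pivotal for $I_v$ must be read, because the exploration determines $I_v$. Whether $\beta$ is read does not depend on $\omega_\beta$, and $I_v$ is increasing. Therefore
$$
\mathbb E[I_v\Xi_w]=\sum_{\beta\in w}p_\beta(1-p_\beta)\,\mathbb P(\beta\text{ is pivotal for }I_v).
$$
Resampling the block one bit at a time shows that this is at least half the probability that resampling the block changes $I_v$.

Now sum over $c$ with weights $b_c$. The $\Xi_w$ are orthogonal in $L^2(\mu)$, with $\|\Xi_w\|_2^2\le F(w)$ and $\langle I_v,\Xi_w\rangle\ge\mathrm{Inf}_w(v)/2$. Since $\|I_v\|_2^2=F(v)$, Bessel's inequality proves the claim. ∎

### B.2 Resampling the start of a cascade

Fix $Q\subseteq V$. Given the term $c$, draw $\xi\sim\mathbb P_c$ independently of $\omega$. Run breadth-first search from $u$ in $\xi$, reading one block at a time. Let $D=\{w_1,w_2,\dots\}$ be the first $\min\{L,|A_\xi(u)|\}$ nodes visited. Let $\omega^u$ agree with $\xi$ on $D\setminus Q$ and with $\omega$ elsewhere. Define
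$$
\nu_u(w)=\mathbb P(w\in D),\qquad a_u(\omega)=\mathbb E_\xi I_u(\omega^u).
$$
The set $D$ depends only on edges, so $\nu_u$ does not depend on $c$. Also $\sum_w\nu_u(w)\le L$.

**Lemma B.2.**

1. Given $c$, the configuration $\omega^u$ has law $\mathbb P_c$.
2. For every $v$, $\displaystyle\int\mathbb E_\xi|I_v(\omega^u)-I_v(\omega)|\,d\mu\le\sum_{w\notin Q}\nu_u(w)\,\mathrm{Inf}_w(v)$.
3. For every $S$, $\displaystyle F(S)\le\int\Bigl[1-\prod_{u\in S}(1-a_u)\Bigr]d\mu$.

*Proof.* Fix $c$. Let $\omega^{(t)}$ agree with $\xi$ on $\{w_k:k>t\}\setminus Q$ and with $\omega$ elsewhere. Thus $\omega^{(0)}=\omega^u$ and $\omega^{(L)}=\omega$.

Condition on the first $t$ steps of the search. We can generate $\omega^{(t)}$ by continuing the search, copying each newly read block outside $Q$, and filling all other positions from $\omega$. Each block is chosen before its value is seen, so the conditional law is $\mathbb P_c$. The case $t=0$ proves part 1.

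The first $t-1$ steps determine whether $w_t$ exists and which node it is. Given these steps, the preceding paragraph shows that $\omega^{(t)}$ has law $\mathbb P_c$ and is independent of $\xi_{w_t}$. If $w_t$ exists and lies outside $Q$, then $\omega^{(t-1)}$ is obtained from $\omega^{(t)}$ by resampling that block. Otherwise the two configurations agree. Summing over $t$ and $c$ proves part 2.

For part 3, write $S=\{u_1,\dots,u_k\}$. Construct each $\omega^{u_i}$ from the same $\omega$ and its own independent $\xi^i$. Start with $B_0=\varnothing$. Obtain $B_i$ by adding to $B_{i-1}$ the nodes reached from $u_i$ in $\omega^{u_i}$ along paths that avoid $B_{i-1}$.

Given $\xi^1,\dots,\xi^{i-1}$, the event $B_{i-1}=B$ depends only on the blocks of $\omega$ in $B$. The restriction of $\omega^{u_i}$ to $V\setminus B$ depends only on $\xi^i$ and the other blocks of $\omega$. By part 1, this restriction has the product law conditional on the earlier stages.

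The procedure therefore has the law of the ordinary sequential exploration of $A(S)$, including its marks. If stage $i$ finds a mark, then $I_{u_i}(\omega^{u_i})=1$. Given $\omega$, the latter events are independent with probabilities $a_{u_i}$. ∎

### B.3 A scalar inequality

**Lemma B.3.** Let $0\le\tau\le a\le\min\{1,\tau+z\}$ and $t=\min\{\tau,1-\gamma\}$. Then $\ell(t,a)\ge0$ and
$$
1-e^{-\ell(t,a)}\ge(\rho(z)-\gamma)\,a .
$$

*Proof.* Nonnegativity follows from $a\ge t$. If $\tau>1-\gamma$, then $\ell(t,a)\ge\log(1/\gamma)$, which suffices.

Otherwise $t=\tau$. Put $d=a-\tau$, $y=d/(1-\tau)$, and $h=1-\rho$. Then
$$
1-e^{-\ell(t,a)}=1-(1-\tau)e^{-y}=a-d\,h(y).
$$
We have $y\le a$ and $d\le\min\{a,z\}$. The function $h$ is increasing and concave with $h(0)=0$. Hence $d\,h(y)\le d\,h(a)\le a\,h(d)\le a\,h(z)$. ∎

### B.4 Proof of Theorem 4.1

**Implementation.** Subadditivity gives $F(V)\le n\max_vF(v)$. We can compute $F(V)$ and sample from $\mu$ conditioned on $I_V=1$. To do so, choose $c$ in proportion to $b_c(1-e^{-s_c|N_c|})$ and condition its set of marks to be nonempty. Polynomially many samples suffice for the initial rescaling, after which $F(V)\le n$.

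Every quantity the algorithm needs is the integral of a bounded function that vanishes when $I_V=0$. For influences, this holds because $\mathrm{Inf}_w(v)$ is twice the measure of a change from one to zero. Hoeffding's inequality and a union bound therefore give all required accuracies, with overall probability $2/3$ and polynomial overhead.

There are at most $Km(|P|+1)^{Km(L+1)}$ tests over $P$. By Lemma B.1, $\sum_w\mathrm{Inf}_w(v)^2\le4$, so rule (b) adds at most $16m^2|P|^3$ nodes. Each round thus multiplies $\log(|P|+2)$ by at most a polynomial in $KL/\delta$. The number of rounds is also polynomial in $KL/\delta$, which gives the running time.

**Step 1: choosing a window.** Let $\{u_1,\dots,u_K\}$ be optimal. Divide the rounds into $KLm$ windows of length $m+1$. Since $\sum_{i,w}\nu_{u_i}(w)\le KL$, there is a $j$ such that
$$
P=P_j,\qquad P'=P_{j+m},\qquad Q=P_{j+m+1}
$$
satisfy
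$$
\sum_i\sum_{w\in Q\setminus P}\nu_{u_i}(w)\le1/m. \tag{5}
$$

Apply Appendix B.2 with this $Q$, and write $a_i=a_{u_i}$. Let $\chi_i(\omega)$ be the probability over $\xi$ that $I_v(\omega^{u_i})\ne I_v(\omega)$ for some $v\in P'$. Rule (b) gives $\sum_{v\in P'}\mathrm{Inf}_w(v)\le1/m$ for every $w\notin Q$. Lemma B.2(2) then yields
$$
\|\chi_i\|_1\le L/m. \tag{6}
$$
Any test $\Psi$ over $P'$ is a function of $(I_v)_{v\in P'}$. By Lemma B.2(1) and (6),
$$
\langle I_{u_i},\Psi\rangle=\int\mathbb E_\xi\bigl[I_{u_i}(\omega^{u_i})\Psi(\omega^{u_i})\bigr]d\mu\ \ge\ \langle a_i,\Psi\rangle-\frac{L}{\gamma m}. \tag{7}
$$

**Step 2: choosing tangent points.** Fix $i$. Let $T$ consist of the nodes of $D\cap Q$ reached from $u_i$ by a $\xi$-live path whose other nodes all lie in $D\setminus Q$. In particular, $T=\{u_i\}$ if $u_i\in Q$. We have $|T|\le L$, and the law of $T$ does not depend on $c$. Put
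$$
\tau_i(\omega)=\mathbb E_\xi I_T(\omega^{u_i}).
$$

The paths defining $T$ are live in $\omega^{u_i}$, so $I_T\le I_{u_i}$ in that configuration. Call $\xi$ *quiet* if $A_\xi(u_i)$ has at most $L$ nodes and contains no mark of $\xi$. This has probability at least $1-\bar\zeta$. When $\xi$ is quiet, every path from $u_i$ to a mark in $\omega^{u_i}$ must enter $Q$, and it first does so in $T$. Thus, pointwise,
$$
\tau_i\le a_i\le\tau_i+\bar\zeta. \tag{8}
$$

Next let $\tau_i'(\omega)=\mathbb E_\xi I_{T\cap P}(\omega)$. By (5), $|\tau_i-\tau_i'|\le1/m+\chi_i$. Also $\|\tau_i\|_1\le\|a_i\|_1=F(u_i)\le1$ and $\|\tau_i'\|_1\le L$. Hence
$$
\|\tau_i-\tau_i'\|_2^2\le\frac{\|\tau_i-\tau_i'\|_1}{m}+\|\chi_i\|_1\le\frac{3L}m .
$$

Draw $m$ independent copies $T_{ik}$ of $T\cap P$, and let $\widehat\tau_i=m^{-1}\sum_kI_{T_{ik}}$. Then $\mathbb E\|\widehat\tau_i-\tau_i'\|_2^2\le\|\tau_i'\|_1/m\le L/m$. We can therefore fix these sets so that
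$$
\|\widehat\tau_i-\tau_i\|_2\le\eta:=3\sqrt{L/m}\le1 .
$$
Set $t_i=\min\{1-\gamma,\widehat\tau_i\}$, as in (3).

**Step 3: a concave potential.** For functions $x=(x_1,\dots,x_K)$ with values in $[0,1]$, define
$$
\Phi(x)=\int g\Bigl(\sum_i\ell(t_i,x_i)\Bigr)d\mu .
$$
This functional is concave, and its gradient is $(\Psi_i)$ from (3). Since $\ell(t,x)\le-\log(1-x)$,
$$
\Phi(x)\le\int\Bigl[1-\prod_i(1-x_i)\Bigr]d\mu. \tag{9}
$$

Put $t_i^\circ=\min\{1-\gamma,\tau_i\}$ and $\bar\rho=\rho(\bar\zeta)-\gamma$. Lemma B.3 and (8) give
$$
g\Bigl(\sum_i\ell(t_i^\circ,a_i)\Bigr)\ge1-\prod_i(1-\bar\rho a_i)\ge\bar\rho\Bigl[1-\prod_i(1-a_i)\Bigr].
$$
The second inequality holds because the middle expression is concave in $\bar\rho\in[0,1]$ and vanishes at zero.

We now replace $t_i^\circ$ by $t_i$. The derivative is $\partial_t\ell(t,a)=(a-t)/(1-t)^2$. For $t$ between $t_i^\circ$ and $t_i$, we have $|a_i-t|\le a_i+|\widehat\tau_i-\tau_i|$. Since $\|a_i\|_2\le1$, Cauchy–Schwarz gives
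$$
\|\ell(t_i,a_i)-\ell(t_i^\circ,a_i)\|_1\le\frac{\eta+\eta^2}{\gamma^2}\le\frac{\gamma}{K}.
$$
As $g$ is $1$-Lipschitz, Lemma B.2(3) implies
$$
\Phi(a)\ge\bar\rho\,\mathrm{OPT}-\gamma. \tag{10}
$$

**Step 4: ascent within the shortlist.** Start from $x^{(0)}=0$. For $0\le r<m$, suppose each $x_i^{(r)}$ averages $r$ indicators $I_v$ with $v\in P_{j+r}$. Then the components $\Psi_i$ of the gradient at $x^{(r)}$ are tests over $P_{j+r}\subseteq P'$. Let $v_i\in P_{j+r+1}$ be the node that rule (a) adds for $\Psi_i$, and set
$$
x_i^{(r+1)}=\frac{r\,x_i^{(r)}+I_{v_i}}{r+1}.
$$

Write $d_r=\Phi(a)-2KL/(\gamma m)-\Phi(x^{(r)})$. Rule (a), inequality (7), and concavity give
$$
\sum_i\langle I_{v_i}-x_i^{(r)},\Psi_i\rangle\ge\sum_i\langle a_i-x_i^{(r)},\Psi_i\rangle-\frac{2KL}{\gamma m}\ge d_r .
$$
Moreover, $\|I_{v_i}-x_i^{(r)}\|_2^2\le2$, $1-t_i\ge\gamma$, and $g'$ is $1$-Lipschitz. Therefore
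$$
\Phi(x^{(r+1)})\ge\Phi(x^{(r)})+\frac{d_r}{r+1}-\frac{K^2}{\gamma^2(r+1)^2}.
$$
Equivalently, $(r+1)d_{r+1}\le rd_r+K^2/(\gamma^2(r+1))$. Summing gives
$$
d_m\le\frac{K^2(1+\log m)}{\gamma^2m}\le\frac{2K^2}{\gamma^2\sqrt m}\le\gamma .
$$
Since $2KL/(\gamma m)\le\gamma$, inequality (10) yields $\Phi(x^{(m)})\ge\bar\rho\,\mathrm{OPT}-3\gamma$.

**Step 5: rounding.** Independently for each $i$, choose uniformly one of the $m$ nodes averaged in $x_i^{(m)}$. This gives at most $K$ nodes of $P_J$. Their expected welfare is the right side of (9) at $x^{(m)}$. The final search therefore returns a set with
$$
F(\widehat S)\ge\bar\rho\,\mathrm{OPT}-4\gamma .
$$
By $\mathrm{OPT}\ge1/2$, inequality (2), and the Lipschitz bound on $\rho$, this is at least $(\rho(\zeta_L(\lambda))-10\gamma)\mathrm{OPT}$. ∎

### B.5 Proofs of Theorem 4.2 and Corollary 4.3

We reduce from the following problem. Given subsets $B_1,B_2,\dots$ of a finite set $X$, with the promise that some $K$ of them cover $X$, find $K$ that cover a fraction $1-1/e+\eta$. For every fixed $\eta>0$, this is NP-hard (Feige, 1998). Under randomized Gap-ETH, it cannot be done in time $\Gamma(K)M^{o(K)}$ (Manurangsi, 2020, Corollary 2).

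We may assume $\rho(\zeta)+\delta\le1$. Put $\eta=\delta\zeta/10$. Our networks contain a separate *set tree* for each $B_j$. A seed set $S$ defines a list containing one copy of $B_j$ for each seed in its tree. Let $d_x$ count the listed sets containing $x$, and put
$$
C(S)=\frac1{|X|}\sum_{x\in X}\bigl[1-(1-\zeta)^{d_x}\bigr].
$$
We will construct a polynomial-size instance and a scale $W>0$ such that
$$
\mathrm{OPT}\ge(\zeta-\eta)W,\qquad F(S)\le(C(S)+3\eta)W\quad\text{whenever }|S|\le K. \tag{11}
$$

**Decoding.** By (11), a $(\rho(\zeta)+\delta)$-approximate solution satisfies $C(S)\ge1-e^{-\zeta}+6\eta$. Retain each listed set independently with probability $\zeta$. Let $k$ be the number retained and $y$ the uncovered fraction. Jensen's inequality gives
$$
\mathbb E[e^{-k/K}-y]\ge e^{-\zeta}-1+C(S)\ge6\eta .
$$
The variable is at most one, so it is at least $3\eta$ with probability at least $3\eta$.

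On that event, add $K-k$ sets greedily. A $K$-cover exists, so each addition multiplies the uncovered fraction by at most $1-1/K$. The final uncovered fraction is at most
$$
(e^{-k/K}-3\eta)\,e^{-1+k/K}\le1/e-\eta .
$$
Thus $O(1/\eta)$ repetitions solve the coverage problem.

It remains to establish (11). All trees below are complete $\Delta$-ary trees directed away from their roots, and all edges have probability $p$. Exploring the seeds in turn couples their cascades with independent copies $Z_1,Z_2,\dots$ of $Z$, so that seed $i$ activates at most $Z_i$ new set-tree nodes.

**The case $\lambda>0$.** Choose a constant depth for which the number $Z'$ of nodes activated by the root satisfies $1-\mathbb Ee^{-\lambda Z'}\ge\zeta-\eta$. Use this depth for every set tree. For each $x\in X$, add an isolated individual with response $1-e^{-\lambda k}$. Its source set is the union of the trees of the sets containing $x$. All other benefits are zero.

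Seeding the roots of a $K$-cover gives each such individual an expected outcome of at least $\zeta-\eta$. Under any seed set, the exposure of $x$ is dominated by a sum of $d_x$ independent copies of $Z$. Its expected outcome is therefore at most $1-(1-\zeta)^{d_x}$. This proves (11) with $W=|X|$.

**The case $\lambda=0$, $\Delta p>1$.** A supercritical process conditioned on extinction is subcritical, so $c_0=\mathbb E[Z\mathbf 1\{Z<\infty\}]$ is finite. Duplicate all elements equally until $|X|\ge(c_0+1)K/\eta$.

Let $h_2=\lceil\log_\Delta|X|\rceil$, and give each set tree depth $h_1+h_2$, with $h_1$ chosen below. Add a *gate* node for each $x\in X$. In every subtree rooted at depth $h_1$ of the tree for $B_j$, assign a distinct leaf to each $x\in B_j$ and join that leaf to gate $x$.

The size of generation $h$, divided by $(\Delta p)^h$, converges almost surely to a limit that is positive with probability $\zeta$. Hence, for some constant $c_1>0$ and all sufficiently large $h$, the size is at least $c_1(\Delta p)^h$ with probability at least $\zeta-\eta/2$. Choose such an $h_1=O(\log|X|)$ with
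$$
c_1(\Delta p)^{h_1}p^{h_2+1}\ge\log(2/\eta).
$$
Each active node at depth $h_1$ reaches a given gate $x\in B_j$ independently with probability $p^{h_2+1}$. The root therefore reaches that gate with probability at least $\zeta-\eta$.

Let $n_0$ be the total number of set-tree nodes. Make each gate the root of a private tree of a common depth $O(\log(n_0/\eta))$, chosen so that its expected spread $\sigma$ is at least $n_0/\eta$. The network has polynomial size. Set all $\alpha_i=1$ and $W=\sigma|X|$. The roots of a $K$-cover give the first inequality in (11).

For the second, consider a seed $i$ in a set tree. If $Z_i<\infty$, it activates at most $Z_i$ new gates. Otherwise it activates only gates of its own set. These seeds thus activate at most $C(S)|X|+c_0K$ gates in expectation. Each seed in a private tree contributes at most $\sigma$. Consequently
$$
F(S)\le n_0+\sigma\bigl(C(S)|X|+c_0K+K\bigr)\le(C(S)+2\eta)W .
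$$
This proves Theorem 4.2. ∎

For Corollary 4.3, note that $|A(u)|$ is stochastically dominated by $Z$. Uniformly over the class,
$$
\zeta_L(\lambda)\le1-\mathbb E\bigl[e^{-\lambda Z}\mathbf 1\{Z\le L\}\bigr].
$$
The right side decreases to $\zeta(\Delta,p,\lambda)$ as $L\to\infty$. Theorem 4.1 with a sufficiently large constant $L$ gives the algorithm, and Theorem 4.2 gives the matching bound. ∎

### B.6 Proof of Theorem 4.4

**The concave program.** For $u\in U$, let $y_u$ be the conditional expectation of $I_u$ given $c$ and the blocks outside $U$. It equals one minus the product of the probability that $u$ is unmarked and $\prod_{w:I_w=1}(1-p_{uw})$. No edge enters $U$, so the variables $I_u$, $u\in U$, are conditionally independent. Thus $F(S)=\int[1-\prod_{u\in S}(1-y_u)]\,d\mu$ for $S\subseteq U$.

Maximize the concave function
$$
H(x)=\int\Bigl[1-e^{-\sum_ux_uy_u}\Bigr]d\mu\qquad\text{over }x\in[0,1]^U,\ \ \sum_ux_u\le K .
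$$
Its partial derivatives equal $\int I_u\,e^{-\sum_vx_vy_v}\,d\mu$. The sampler in Appendix B.4 gives unbiased estimates of them in $[0,F(V)]$. Projected stochastic gradient ascent therefore reaches expected error $\delta F(V)/2$ in polynomial time.

Randomized pipage rounding returns a feasible set whose expected value is at least the multilinear extension of the submodular function $F$ (Calinescu et al., 2011). Here that extension is $\int[1-\prod_u(1-x_uy_u)]\,d\mu\ge H(x)$. By (2) and the Lipschitz bound on $\rho$, it suffices to prove
$$
H(\mathbf 1_S)\ge\rho(z)F(S),\qquad z=\bar\zeta+2L^{3/2}\sqrt\varepsilon. \tag{12}
$$

**One seed.** Work with a single term of weight one, and write $q_w=\mathbb P(I_w=1)$. Add a twin $u'$ of $u$, with no incoming edges and an independent block of the same law. Then $\mathbb Ey_u^2=\mathbb P(I_u=I_{u'}=1)$.

Apply Lemma B.2 to the search from $u'$, with $Q=\varnothing$ and $\nu=\nu_{u'}$. When $\xi$ is quiet, $I_{u'}(\omega^{u'})=0$. Since $\xi$ is independent of $\omega$,
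$$
\mathbb Ey_u^2\le\bar\zeta q_u+\sum_w\nu(w)\,\mathrm{Inf}_w(u).
$$
The twin has no influence on $u$. Any other node enters $D$ only through a live edge from one of at most $L$ explored nodes, so $\nu(w)\le L\varepsilon$. Lemma B.1 and Cauchy–Schwarz bound the last sum by
$$
2\Bigl(q_u\,L\varepsilon\sum_w\nu(w)q_w\Bigr)^{1/2}.
$$

Let $q^{(j)}$ be the probability that, in a fresh configuration, $w_j$ reaches a mark while avoiding $w_1,\dots,w_{j-1}$. Set it to zero if $w_j$ does not exist. When the search identifies $w_j$, it has read only the blocks of those earlier nodes, and it has found a live path from $u'$ to $w_j$. Hence $\mathbb Eq^{(j)}\le q_{u'}=q_u$.

A path from $w_t$ to a mark has a last node in $\{w_1,\dots,w_t\}$, so $q_{w_t}\le\sum_{j\le t}q^{(j)}$. Summing over $t$ gives $\sum_w\nu(w)q_w\le L^2q_u$. Therefore
$$
\mathbb Ey_u^2\le z\,\mathbb Ey_u. \tag{13}
$$

**Several seeds.** Write $S=\{u_1,\dots,u_k\}$, $y_i=y_{u_i}$, and $\pi_i=\prod_{j<i}(1-y_j)$. Then $\mathbb E[\pi_iy_i]$ is the probability that $u_i$ reaches a mark and the earlier seeds do not. The quantity $\mathbb E[\pi_iy_i^2]$ additionally requires the twin of $u_i$ to reach one.

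Condition on the set reached by the earlier seeds and on its having no mark. This set has no live edge leaving it, so it can be deleted. The remaining blocks keep their product law, and deletion only shrinks cascades. Applying (13) in the remaining network and summing over terms gives
$$
\int\pi_iy_i^2\,d\mu\le z\int\pi_iy_i\,d\mu .
$$

Finally, telescoping and $e^{-y}\ge1-y$ give $1-e^{-\sum_iy_i}\ge\sum_i\pi_iy_i\rho(y_i)$. Since $\rho$ is convex and decreasing, Jensen's inequality yields
$$
H(\mathbf 1_S)\ge\rho(z)\sum_i\int\pi_iy_i\,d\mu=\rho(z)F(S).
$$
This is (12). ∎

### B.7 Two necessary restrictions

**Adverse responses.** Given a graph and $K\ge2$, build an instance without propagation. Put $q=1-e^{-\lambda}>0$ and $\theta=q^2\bigl(\frac{K-1}2-\frac1{2K}\bigr)$. Give each vertex $u$ the coefficient $\alpha_u=q\deg(u)-\theta$. For each edge, add an individual exposed to its endpoints with response $-(1-e^{-\lambda k})$.

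A seed set containing $k$ vertices that span $d$ edges has welfare $q^2d-\theta k$. For $k\le K$, this is positive exactly when those vertices form a $K$-clique. Attaining any positive ratio in the signed model of Cao et al. (2026) is therefore NP-hard and W[1]-hard.

**Dependence on the budget.** For some $\kappa>0$, it is NP-hard to distinguish graphs of maximum degree three with independence number at least $K$ from those with independence number at most $(1-\kappa)K$ (Berman and Karpinski, 1999). Join each vertex, with probability $p$, to nodes representing its incident edges. Add private leaves to make its out-degree three. Then $\zeta_4(0)=0$.

An independent set of size $K$ has spread $K(1+3p)$. In the other case, any $k$ vertex seeds span at least $k-(1-\kappa)K$ edges. Each spanned edge loses $p^2$ relative to $K(1+3p)$, and each seed placed elsewhere loses at least $3p$. Every feasible set thus has spread at most $K(1+3p-\kappa p^2)$. The guarantee of Theorem 4.1 cannot hold in time polynomial in $K$ and $M$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
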